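# Resolution-free spatial adaptation of Bayesian unsupervised trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree can isolate a spike of a density with a few cuts, however narrow the spike is. Known concentration rates for Bayesian density trees nevertheless limit the resolution of the features to be learned. We show that this limit is real for the standard priors, and that a different tree prior removes it. Its cut points are drawn from a random grid whose consecutive spacings have log-Cauchy ratios. The prior is proper and does not depend on the sample size $n$. For every density $f_0$ and every $K$, its posterior squared Hellinger risk is at most $C\log n$ times the sum of $K/n$ and the squared distance from $f_0$ to the trees with $K$ leaves and arbitrary real cuts. The constant depends only on the dimension. The posterior is therefore adaptive and near minimax over entire weak-$\ell_p$ balls, and over every anisotropic Haar–Besov ball on which uniform consistency is possible. This includes the non-compact critical balls, where the minimax exponent depends on the third Besov index. In contrast, optional Pólya tree and Dirichlet posteriors can converge arbitrarily slowly at a fixed member of a weak-$\ell_p$ ball. No prior satisfies the usual prior mass condition throughout these classes, and the proof replaces it by an argument based on training samples.

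**Keywords:** Density Estimation, Bayesian Trees, Spatial Adaptation, Oracle Inequality, Non-compact Classes

## 1. Introduction

A cluster that carries a tenth of the probability contains about a tenth of the sample, whether its volume is $10^{-2}$ or $10^{-200}$. A tree can enclose it with $2d$ cuts in either case. A fully spatially adaptive method should thus pay for the number of features of a density, and not for their locations, widths or aspect ratios.

The theory of Bayesian trees stops short of this. Concentration rates are available for the optional Pólya tree (OPT) of Wong and Ma (2010) and the Dirichlet prior of Lu et al. (2013); see Castillo and Randrianarisoa (2022) and Liu et al. (2023). Ročková and van der Pas (2020) and Jeong and Ročková (2023) treat regression. Sha et al. (2026) analyze greedy empirical Bayes trees for densities bounded above and below. The closest work is Liu and Ma (2024), who cover anisotropic Besov balls with $p\ge2$, their region-wise versions, and weak-$\ell_p$ balls. For the last class they impose a *moderate resolution* condition: the $k$-th largest Haar coefficient must belong to a cell whose volume is at least a fixed negative power of $k$, up to a constant.

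The usual method of proof needs some such condition. The theorem of Ghosal et al. (2000) requires a lower bound on the prior mass near the truth. Without a resolution limit, the class contains infinitely many densities at a fixed distance from one another, and no prior gives such a bound uniformly.

Non-Bayesian methods do not face this obstacle. Penalized trees adapt to anisotropy and inhomogeneity (Donoho, 1997; Akakpo, 2012; Xu et al., 2026), and $\rho$-estimators satisfy Hellinger oracle inequalities over non-compact VC-subgraph classes (Baraud et al., 2017; Baraud and Birgé, 2018). The $\rho$-posterior of Baraud and Birgé (2020) is robust, but it replaces the likelihood, and its bounds involve the prior masses of Hellinger balls. For ordinary posteriors, uniform rates over unbounded parameter sets are known in Gaussian sequence and linear models (Castillo and van der Vaart, 2012; Gao et al., 2020).

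This paper constructs an explicit tree prior whose ordinary posterior satisfies an oracle inequality with no assumption on the density. To our knowledge, no such inequality was known for a tree prior. We use it to remove the moderate resolution condition and to obtain the minimax exponents over the whole scale of Besov balls. We also prove that the dyadic priors lack this property, and that in one dimension no choice of hyperparameters repairs the OPT.

We observe an i.i.d. sample $Y=(Y_1,\dots,Y_n)$, $n\ge2$, from a density $f_0$ on $\Omega=[0,1]^d$. We write $P_f$ for the law with density $f$, and $P_0=P_{f_0}$. The Hellinger distance is $\rho(f,g)=\|\sqrt f-\sqrt g\|_2$, and $|\cdot|$ denotes volume or cardinality. The posterior risk of a prior $\Pi$ is
$$\mathcal R_n(\Pi,f_0)=\mathbb E_{f_0}\int\rho^2(f,f_0)\,d\Pi(f\mid Y).$$
Its square root is a concentration rate. By convexity, $\mathcal R_n$ also bounds the risk of the posterior mean. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change between occurrences.

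Section 2 defines the function classes, and Section 3 the priors. Section 4 states the results, and Section 5 outlines the argument. Full proofs are in the appendices.

## 2. Spatial heterogeneity at arbitrary resolution

### 2.1. Trees with free cuts

A tree is grown from $\Omega$ by repeatedly cutting a leaf into two boxes, perpendicular to a coordinate axis and at any real position. Let $\Theta_K$ be the set of densities that are constant on the leaves of some tree with at most $K$ leaves. Neither the volumes of the leaves nor the heights are restricted. Already $\Theta_2$ is not totally bounded.

### 2.2. Haar bases and Besov balls

We use the anisotropic Haar systems of Liu and Ma (2024). Let $\boldsymbol\sigma\in(0,\infty]^d$ have a finite minimum $\sigma_{\min}$, and define $\bar\sigma$ by $d/\bar\sigma=\sum_l1/\sigma_l$. A *cell of level* $j\ge0$ is a product of dyadic intervals of lengths $2^{-\lfloor j\sigma_{\min}/\sigma_l\rfloor}$. The number $N_j$ of these cells satisfies $2\le N_{j+1}/N_j\le2^d$.

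Each cell $A$ carries between $1$ and $2^d-1$ Haar functions. They have mean zero, are constant on the children of $A$, and have modulus $|A|^{-1/2}1_A$. Together with the constant function, they form an orthonormal basis of $L^2(\Omega)$.

Let $c_j(g)$ be the vector of level-$j$ coefficients of $g$. For $0<p,q\le\infty$ and $L>0$, put $\gamma=\bar\sigma/d+1/2-1/p$ and
$$\mathcal B^{\boldsymbol\sigma}_{p,q}(L)=\Big\{\text{densities } f:\ \big\|\big(N_j^{\gamma}\,\|c_j(\sqrt f)\|_{\ell_p}\big)_{j\ge0}\big\|_{\ell_q}\le L\Big\}.$$
For $p\ge2$ these are, up to the radius, the Besov balls of Liu and Ma. We call $\gamma=0$ the *critical* case.

### 2.3. Weak-$\ell_p$ sparsity

For $0<p<2$, let $\mathcal W^{\boldsymbol\sigma}_p(L)$ be the set of densities $f$ such that the coefficients of $\sqrt f$, arranged by decreasing modulus, satisfy
$$|c|_{(k)}\le Lk^{-1/p},\qquad k\ge1.\tag{1}$$
Nothing is assumed about the levels at which the large coefficients occur.

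For the region-wise version, let $\Omega_1,\dots,\Omega_R$ be the leaves of any tree with free cuts. Rescale a Haar system with parameter $\boldsymbol\sigma_r$ to an orthonormal basis of $L^2(\Omega_r)$. We then require (1) for $\sqrt f|_{\Omega_r}$, with parameters $(p_r,L_r)$.

## 3. Prior distributions on trees

### 3.1. Dyadic priors

The OPT either stops at a box and spreads its mass uniformly, or halves the box along a random coordinate and divides its mass by a beta variable. The Dirichlet prior draws a dyadic tree, with a penalty on its size, and then draws Dirichlet masses for the leaves.

We write $\pi_{\rm OPT}$ and $\pi_{\rm Dir}$ for the specifications of Liu and Ma (2024). There all beta and Dirichlet parameters equal a constant $\alpha_0$, and the OPT splits a box with probability at most $1/2$. The depth of the OPT and the size of the Dirichlet tree are truncated at levels depending on $n$.

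### 3.2. The Cauchy-grid prior

The prior $\Pi_*$ is defined in three steps.

1. **Grid.** For each coordinate independently, draw $m\ge1$ with probability $2^{-m}$. Divide $[0,1]$ into consecutive *gaps* of lengths $g_1,\dots,g_m$ such that the variables $\log(g_{k+1}/g_k)$ are independent standard Cauchy. The $d$ grids together are denoted by $G$. A product of $d$ gaps is called a *tile*.
2. **Tree.** Draw $t$ with probability proportional to $1/t!$, between $1$ and the number of tiles. Draw a tree uniformly among those that have $t$ leaves and cut only at grid points.
3. **Masses.** Draw the leaf masses from the Dirichlet$(1/2,\dots,1/2)$ distribution, and spread each uniformly on its leaf.

### 3.3. A comparison between the priors

Steps 2 and 3 resemble the Dirichlet prior, so the essential change is step 1. Informally, it works as follows. A gap of length about $\varepsilon$ at a given location has prior probability of order $\varepsilon$, up to powers of $\log(1/\varepsilon)$. Each observation in that gap can repay a factor $1/\varepsilon$ through the likelihood.

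The heavy tails let the grid reach this scale in one jump, whereas a dyadic tree needs $\log_2(1/\varepsilon)$ splits and loses some mass at each. Only ratios of gaps matter, so further cuts at the new scale are cheap. All branches of the tree share the grid, so a location is paid for once.

## 4. Spatial adaptation properties

Our main result holds for every density.

**Theorem 1** *There is a constant $C=C(d)$ such that, for every density $f_0$ and every $n\ge2$,*
$$\mathcal R_n(\Pi_*,f_0)\le C\log n\ \inf_{K\ge1}\Big\{\rho^2(f_0,\Theta_K)+\frac Kn\Big\}.\tag{2}$$
*More precisely, let $K\ge1$, $x\ge0$ and $B=n\rho^2(f_0,\Theta_K)+K+x$. Then*
$$\mathbb E_{f_0}\Pi_*\Big(\rho^2(f,f_0)>\frac{CB\log n}{n}\ \Big|\ Y\Big)\le6e^{-x}.\tag{3}$$
*If $CB\log n\le n$, the same bound holds for the event that the tree has more than $CB$ leaves.*

In particular, the risk is $O(K\log n/n)$ uniformly over $\Theta_K$. Any approximation bound for dyadic trees can be inserted in (2), including those of Liu and Ma (2024). The posterior is also robust: replacing a fraction $\eta$ of $f_0$ by an arbitrary density changes the bound by at most a constant factor and an additive term $C\eta\log n$. Appendix A.4 extends the theorem to $\mathbb R^d$ without tail conditions.

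We next remove the moderate resolution condition.

**Theorem 2** *Under the region-wise condition of Section 2.3,*
$$\mathcal R_n(\Pi_*,f_0)\le C\,\frac{\log n}{n}\sum_{r=1}^R\Big\{1+(nL_r^2)^{p_r/2}\Big\},$$
*where $C$ depends only on $d$ and $\max_rp_r$. In particular, for $L\ge1$ the risk is at most $CL^pn^{-(1-p/2)}\log n$ uniformly over $\mathcal W^{\boldsymbol\sigma}_p(L)$. The minimax squared Hellinger risk over this ball is at least $c(d,p)\,n^{-(1-p/2)}$.*

The prior uses no knowledge of the regions, the bases or the sparsity indices.

As an example, take $d=2$. The Haar coefficients of a function of bounded variation satisfy (1) with $p=1$, and with $L$ at most a constant times its BV norm (Cohen et al., 1999). The posterior thus concentrates at rate $n^{-1/4}\sqrt{\log n}$, uniformly over densities whose square root has bounded BV norm. This covers the uniform laws on all sets with perimeter at most a fixed multiple of the square root of their area, however small the sets are.

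For Besov balls we obtain a complete classification. Put
$$p_*=\frac{2d}{2\bar\sigma+d}\quad\text{if }\gamma>0,\qquad\qquad p_*=\max(p,q)\quad\text{if }\gamma=0.$$

**Theorem 3** *Let $\mathfrak M_n$ be the minimax squared Hellinger risk over $\mathcal B=\mathcal B^{\boldsymbol\sigma}_{p,q}(L)$. If $\gamma>0$, or if $\gamma=0$ and $q<2$, then*
$$c\,n^{-(1-p_*/2)}\le\mathfrak M_n\le\sup_{f_0\in\mathcal B}\mathcal R_n(\Pi_*,f_0)\le C\,n^{-(1-p_*/2)}\log n.$$
*In every other case, $\mathfrak M_n\ge c$ for all $n$. The constants depend on $d,\boldsymbol\sigma,p,q,L$.*

One posterior is therefore near minimax whenever any estimator is uniformly consistent. The Hellinger rate is the familiar $n^{-\bar\sigma/(2\bar\sigma+d)}$ for $\gamma>0$, and also for $\gamma=0$ with $q\le p$. For $\gamma=0$ and $p<q<2$ it is $n^{-(2-q)/4}$. Sart (2024) gives Hellinger minimax rates for Besov balls on the real line, but we have not found this $q$-dependent regime in the literature.

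The next result shows that the resolution condition of Liu and Ma cannot be dropped for their priors, even at a fixed density.

**Theorem 4** *Fix $\boldsymbol\sigma$, a positive sequence $\epsilon_n\to0$, and any sequence of priors $\Pi_n$ on densities. There is a density $f_0$ such that the coefficients of $\sqrt{f_0}$ lie in $\ell_p$ for every $p>0$, and $\mathcal R_n(\Pi_*,f_0)\le C(\log n)^2/n$. Yet, for infinitely many $n$, the ball $\{f:\rho(f,f_0)\le\epsilon_n\}$ has mass at most $e^{-n}$*

1. *under the posteriors of $\pi_{\rm OPT}$ and $\pi_{\rm Dir}$, whatever the sample;*
2. *under the prior $\Pi_n$.*

*The truncation levels may be any prescribed finite sequences, and that of the OPT may be infinite.*

Part 2 applies to $\Pi_n=\Pi_*$. This posterior can thus converge at a nearly parametric rate at a density where the prior mass condition fails for a prescribed, arbitrarily slow rate.

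One might try to repair the OPT by tuning it node by node. Fix a binary tree of boxes, each halved in a prescribed direction. Call a prior a *generalized OPT* if its draws are positive densities generated as follows. Independently at each box $A$, it stops with probability $s_A\in[0,1]$. Otherwise it passes a fraction $\omega_A\sim\Lambda_A$ of the mass to the first half. The numbers $s_A$ and the laws $\Lambda_A$ on $(0,1)$ are arbitrary and may depend on $n$. When $d=1$, prescribing the directions is no restriction.

**Theorem 5** *For every $n$ and every generalized OPT $\Pi$, there is $f_0\in\Theta_{2d+2}$ with $\mathcal R_n(\Pi,f_0)\ge1/50$.*

On the same class, the risk of $\Pi_*$ is $O(\log n/n)$.

## 5. Outline of the proof

We set aside a few observations, and require the prior to be thick near $f_0$ only after it has been reweighted by them. Training samples have long been used to calibrate improper priors (Berger and Pericchi, 1996; Liang and Barron, 2004). Describing a density through a few sample points is the idea of sample compression (Ashtiani et al., 2020). Here the training set depends on $f_0$ and on the data, and it appears only in the proof.

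Write $m(y)=\int\prod_{i=1}^nf(y_i)\,d\Pi(f)$ and $y_S=(y_i)_{i\in S}$. The following proposition is a conditional form of the testing argument of Ghosal et al. (2000).

**Proposition 6** *Let $\mathcal A$ be an event under the prior $\Pi$, and let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$. For each $S\in\mathcal S$, let $M_S(y_S)\in(0,\infty]$, and let $\Phi_S$ be a test based on $Y_{S^c}$, such that*
$$\mathbb E_{f_0}\Phi_S\le\alpha,\tag{4}$$
$$\int_{\mathcal A}\prod_{i\in S}f(y_i)\ \mathbb E_f(1-\Phi_S)\,d\Pi(f)\le\beta M_S(y_S).\tag{5}$$
*Suppose that, with probability at least $1-\delta$, some $S\in\mathcal S$ satisfies*
$$m(Y)\ge\lambda\,M_S(Y_S)\prod_{i\notin S}f_0(Y_i),\tag{6}$$
*where $\lambda>0$. Then $\mathbb E_{f_0}\Pi(\mathcal A\mid Y)\le\delta+|\mathcal S|(\alpha+\beta/\lambda)$.*

**Proof** Fix $S$. Since $m$ is integrable, $M_S(Y_S)$ is almost surely finite on the event (6). On that event,
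$$\Pi(\mathcal A\mid Y)\le\Phi_S+\frac{1-\Phi_S}{\lambda M_S(Y_S)}\int_{\mathcal A}\prod_{i\in S}f(Y_i)\prod_{i\notin S}\frac{f}{f_0}(Y_i)\,d\Pi(f).$$
By Fubini's theorem and (5), the second term has conditional expectation at most $\beta/\lambda$ given $Y_S$. Summing over $S$ gives the result. ∎

For $\Pi_*$ we take
$$M_S(y_S)=\mathbb E_G\,U_S(G),\qquad U_S(G)=\prod_{i\in S}\frac1{|\text{tile of $G$ containing }y_i|}.\tag{7}$$
Every density supported by the grid $G$ satisfies $\prod_{i\in S}f(y_i)\le U_S(G)$, which leads to (5).

The main work is (6). The training set consists of the observations that an oracle tree explains badly, together with the extreme observations of each leaf. We show that the law of $G$, reweighted by $U_S(G)$, resolves each leaf at a cost polynomial in $n$. All dependence on resolution is contained in $M_S$, which cancels and never has to be evaluated.

## 6. Discussion

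The resolution limit in earlier results comes from the way dyadic priors reach fine scales. With a suitable prior on cut points, the accuracy of a Bayesian tree is controlled by the number of leaves needed to approximate the density.

Three questions remain. The upper and lower risk bounds differ by a factor $\log n$, and we do not know whether the logarithm is needed on the approximation term of (2). Theorem 5 does not cover arbitrary node-specific tuning combined with random split directions. Finally, the results are statistical: we give no complexity bound for sampling the grid from its posterior.

## References

N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Mathematical Methods of Statistics*, 21, 2012.

H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67, 2020.

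Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 46, 2018.

Y. Baraud and L. Birgé. Robust Bayes-like estimation: Rho-Bayes estimation. *Annals of Statistics*, 48, 2020.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

J. Berger and L. Pericchi. The intrinsic Bayes factor for model selection and prediction. *JASA*, 91, 1996.

I. Castillo and T. Randrianarisoa. Optional Pólya trees: Posterior rates and uncertainty quantification. *Electronic Journal of Statistics*, 16, 2022.

I. Castillo and A. van der Vaart. Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Annals of Statistics*, 40, 2012.

A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space BV(ℝ²). *American Journal of Mathematics*, 121, 1999.

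D. Donoho. CART and best-ortho-basis: A connection. *Annals of Statistics*, 25, 1997.

C. Gao, A. van der Vaart, and H. Zhou. A general framework for Bayes structured linear models. *Annals of Statistics*, 48, 2020.

S. Ghosal, J. Ghosh, and A. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28, 2000.

S. Ghosal, J. Lember, and A. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2, 2008.

S. Jeong and V. Ročková. The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *JMLR*, 24, 2023.

F. Liang and A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, 50, 2004.

L. Liu, D. Li, and W. H. Wong. Convergence rates of a class of multivariate density estimation methods based on adaptive partitioning. *JMLR*, 24, 2023.

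L. Liu and L. Ma. Spatial properties of Bayesian unsupervised trees. *Conference on Learning Theory*, 2024.

L. Lu, H. Jiang, and W. H. Wong. Multivariate density estimation by Bayesian sequential partitioning. *JASA*, 108, 2013.

V. Ročková and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics*, 48, 2020.

M. Sart. About the optimal estimation of a density with infinite support under Hellinger loss. *Electronic Journal of Statistics*, 18, 2024.

T. Sha, S. Yu, and E. Fong. Greedy empirical Bayes for density estimation. arXiv:2611.22796, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. H. Wong and L. Ma. Optional Pólya tree and Bayesian inference. *Annals of Statistics*, 38, 2010.

Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

## Appendix A. Proof of Theorem 1

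### A.1. Tests

The covering numbers of $\Theta_t$ are infinite. As in $\rho$-estimation, we work instead with a bounded transform of the likelihood ratio. Put $r_t^2=C_0t\log n/n$, with $C_0=C_0(d)$ sufficiently large.

**Lemma 7** *For $n/2\le N\le n$ and $t\ge1$, there is a test based on $N$ observations of $f_0$ against $\{f\in\Theta_t:\rho(f,f_0)>r_t\}$ with both error probabilities at most $n^{-t}$.*

**Proof** We may assume $t\le n$, since otherwise the alternative is empty. Let $\psi_f=(f-f_0)/(f+f_0)$ where $f_0>0$, and $\psi_f=1$ elsewhere. Then
$$\Delta:=P_f\psi_f-P_0\psi_f=P_f\psi_f^2+P_0\psi_f^2\ge\rho^2(f,f_0).$$
If $f=\sum_jv_j1_{A_j}$, then $\psi_f=-1+2\sum_j1_{A_j}v_j/(v_j+f_0)$ on $\{f_0>0\}$.

Let $1/\eta=(4d+2)n^2$. Round the sides of each $A_j$ outwards to marginal quantiles of $P_0$ whose orders are multiples of $\eta$. Round each $v_j$ up to the next $v\in[0,\infty]$ at which $P_0[v/(v+f_0)]$ is a multiple of $\eta$. Substitute these in the formula for $\psi_f$, truncate at $1$, and keep the value $1$ on $\{f_0=0\}$. The resulting function $u$ satisfies
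$$\psi_f\le u\le1,\qquad P_0(u-\psi_f)\le2t(2d+1)\eta\le1/n.$$
At most $(1+1/\eta)^{(2d+1)t}\le n^{Ct}$ functions $u$ arise.

Let $\mathbb P_N$ be the empirical measure. Reject if some $u$ satisfies
$$\mathbb P_Nu-P_0u>(P_0u^2+r_t^2)/8.$$
By Bernstein's inequality, the first error is at most $n^{Ct}e^{-Nr_t^2/144}$.

For $f$ in the alternative, we have $\Delta>r_t^2\ge5/n$, and its $u$ satisfies $P_0u^2\le\Delta+2/n$. Acceptance therefore implies
$$\mathbb P_N\psi_f\le P_0\psi_f+\frac1n+\frac{2\Delta+2/n}{8}\le P_f\psi_f-\frac\Delta2.$$
By Bernstein's inequality, this has probability at most $e^{-3N\Delta/32}$ under $f$. Both errors are at most $n^{-t}$ when $C_0$ is large. ∎

### A.2. Prior thickness after training

We begin with one coordinate. The endpoints $0$ and $1$ count as grid points. The Cauchy density $\varphi$ satisfies
$$\frac{\varphi(a)}{2(1+b^2)}\le\varphi(a+b)\le2(1+b^2)\varphi(a),\qquad \varphi^{*k}(a)=\frac{k}{\pi(k^2+a^2)}\le k\varphi(a).\tag{8}$$

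Fix distinct points $z_1,\dots,z_s\in(0,1)$, with $1\le s\le n$. Almost surely none is a grid point. Let $U=\prod_i|\text{gap containing }z_i|^{-1}$.

The map from the interior grid points to the log-ratios of the gaps has Jacobian $\prod_kg_k^{-1}$. Hence, for a set $\mathcal G$ of grids, $\mathbb E[U;\mathcal G]=\int_{\mathcal G}W$, where
$$W=2^{-m}\,U\,\prod_{k=1}^{m-1}\varphi\Big(\log\frac{g_{k+1}}{g_k}\Big)\prod_{k=1}^m\frac1{g_k}.\tag{9}$$
The integral sums over $m$ and uses Lebesgue measure on the ordered interior points.

#### A.2.1. Deleting grid points

A gap is *empty* if it contains no $z_i$. A grid is *reduced* if no two adjacent gaps are empty. A reduced grid has at most $2s+1$ gaps.

**Lemma 8** $\ \mathbb EU\le C^{s+1}\,\mathbb E[U;\text{the grid is reduced}]$.

**Proof** Every grid arises from a unique reduced grid by subdividing empty gaps. This leaves $U$ unchanged.

Consider an empty gap of a reduced grid, with length $g=e^v$. Let its neighbours have lengths $e^{v_-}$ and $e^{v_+}$. Apart from the power of $2$, its contribution to (9) is
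$$D=g^{-1}\varphi(v-v_-)\varphi(v_+-v).$$
Subdivide it into $r$ pieces of lengths $e^{v_1},\dots,e^{v_r}$, and put $v_0=v_-$, $v_{r+1}=v_+$. The contribution becomes
$$2^{-(r-1)}\prod_{i=0}^r\varphi(v_{i+1}-v_i)\prod_{i=1}^re^{-v_i}.$$

We integrate this over the subdivisions in which piece $j$ is the longest. There $e^{-v_j}\le r/g$ and $|v_j-v|\le\log r$. By (8), replacing $v_j$ by $v$ in its two Cauchy factors costs at most $4(1+\log^2r)^2$.

Use the $v_i$ with $i\ne j$ as coordinates. The Jacobian cancels the factors $e^{-v_i}$, $i\ne j$. Extending the integral to $\mathbb R^{r-1}$ leaves
$$\varphi^{*j}(v-v_-)\,\varphi^{*(r+1-j)}(v_+-v)\le r^2\varphi(v-v_-)\varphi(v_+-v).$$
Summing over $j$ and $r$, the total contribution is at most
$$D\sum_{r\ge1}2^{-(r-1)}\,4r^4(1+\log^2r)^2\le CD.$$

If the gap touches $0$ or $1$, one neighbour is absent. The Cauchy factors on that side then integrate to one, and the same bound holds.

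The empty gaps of a reduced grid are not adjacent, so they involve separate factors of (9). There are at most $s+1$ of them. ∎

#### A.2.2. Inserting grid points

Let $I=[a,b]$ have length $\ell>0$, and put $h=\ell/n$. A grid *resolves* $I$ if it has a point in $[a-h,a)$ and a point in $(b,b+h]$.

**Lemma 9** *Let $I_1,\dots,I_k$, with $0\le k\le n$, be nondegenerate intervals whose endpoints are among the $z_i$. Let $\mathcal G_j$ be the set of grids that have at most $2s+2j+1$ gaps and resolve $I_1,\dots,I_j$. Then*
$$\mathbb E[U;\mathcal G_k]\ge n^{-C(s+k)}\,\mathbb EU.$$

**Proof** By Lemma 8, it suffices to show that $\int_{\mathcal G_j}W\ge n^{-C}\int_{\mathcal G_{j-1}}W$.

Take a grid in $\mathcal G_{j-1}$, and write $I_j=[a,b]$. If the grid has no point in $[a-h,a)$, insert one anywhere in $[a-2h/3,a-h/3]$. If it has no point in $(b,b+h]$, insert one anywhere in $[b+h/3,b+2h/3]$. The inserted points lie in $(0,1)$, because $0$ and $1$ are grid points. The new grid belongs to $\mathcal G_j$.

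Consider a gap of length $g$ that receives $q\in\{1,2\}$ points. We claim that subdividing it changes $W$ into $W'$, where
$$(h/3)^q\,W'\ge c\,n^{-3}\,W.\tag{10}$$

Put $\kappa=3g/h\ge3$. All the new pieces have lengths between $h/3=g/\kappa$ and $g$. At most two Cauchy factors are altered, and at most two are created. By (8), their product is multiplied by at least
$$c(1+\log^2\kappa)^{-4}\ge c'/\kappa.$$
It remains to show that $h^q$ times the ratio by which $U\prod_kg_k^{-1}$ changes is at least $c\kappa n^{-3}$.

*Case $q=1$.* By symmetry, suppose the point is inserted to the left of $a$. The gap contains $a$. It ends no later than $b+h$, since otherwise it would receive both points. It splits into lengths $g'\le g$ and $g''\le3\ell$, and the second piece contains $a$. As $a$ is one of the $z_i$, $U$ is multiplied by at least $g/g''$. The quantity to bound is therefore at least
$$h\cdot\frac{g}{g'g''}\cdot\frac g{g''}\ge\frac{hg}{9\ell^2}=\frac{\kappa}{27n^2}.$$

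*Case $q=2$.* The pieces have lengths $g',g'',g'''$. The middle one contains both $a$ and $b$, and $g''\le3\ell$. The quantity is at least
$$h^2\cdot\frac g{g'g''g'''}\cdot\Big(\frac g{g''}\Big)^2\ge\frac{h^2g}{27\ell^3}=\frac{\kappa}{81n^3}.$$

This proves (10). If two different gaps receive a point, apply (10) twice.

Now integrate over the old grid and the inserted points. Each inserted point ranges over an interval of length $h/3$. The map to the new grid is piecewise a permutation of coordinates. A new grid has at most $(2s+2j+2)^2\le n^C$ preimages, since a preimage is determined by deleting at most two points. The required inequality follows. ∎

#### A.2.3. A lower bound for the marginal likelihood

The *core* of a box is obtained by removing a fraction $1/n$ from both ends of each side. From now on, $m(y)$ denotes the marginal likelihood under $\Pi_*$.

**Lemma 10** *Let $K\le n$ and $f^*\in\Theta_K$. Let $y_1,\dots,y_n\in(0,1)^d$ have no ties in any coordinate. Suppose that each $y_i$ with $i\notin S_0$ lies in the core of a leaf of $f^*$. Then there is $S\supset S_0$, with $|S|\le|S_0|+2dK$, such that*
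$$m(y)\ge n^{-C(|S|+K)}\,M_S(y_S)\prod_{i\notin S}f^*(y_i).$$

**Proof** In each leaf $A_j$ of $f^*$, consider the points with indices outside $S_0$. Form $S$ by adding to $S_0$ those that are smallest or largest among them in some coordinate.

If $A_j$ has at least two such points, let $H_j$ be their bounding box. Every $y_i$ with $i\notin S$ lies in some $H_j$. The endpoints of the sides of $H_j$ are coordinates of points indexed by $S$.

Let $\mathcal G$ be the set of $G$ that resolve every side of every $H_j$ and have at most $2|S|+2K+1$ gaps in each coordinate. Both the law of $G$ and $U_S(G)$ factor over coordinates. Lemma 9 therefore gives
$$\mathbb E[U_S;\mathcal G]\ge n^{-C(|S|+K)}M_S(y_S).\tag{11}$$

Fix $G\in\mathcal G$, and let $H_j^+$ be the smallest grid box containing $H_j$. Since $H_j$ lies in the core of $A_j$,
$$H_j^+\subset A_j.$$

We build a tree $T$ on the grid in three stages.

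1. Follow the tree of $f^*$, skipping any cut that does not have boxes $H_j^+$ on both sides. Move each remaining cut to the largest endpoint of the boxes on its left. This is a grid point, and the cut still separates the same boxes.
2. Cut out each $H_j^+$, using at most $2d$ cuts.
3. For each $i\in S$, cut out the tile $Q_i$ containing $y_i$. It lies in a single current leaf, so at most $2d$ cuts are needed.

The tree has $t\le(2d+1)K+2d|S|$ leaves. The function
$$f_-=\Big(1-\frac1n\Big)\sum_jf^*\,1_{H_j^+}+\frac1{n^2}\sum_{i\in S}\frac{1_{Q_i}}{|Q_i|}$$
is constant on its leaves and has integral at most one.

There are at most $(t-1)!\,(Cn)^{t-1}$ trees with $t$ leaves on $G$, and size $t$ has probability at least $1/(2\,t!)$. Hence $\Pi_*(T\mid G)\ge n^{-Ct}$.

The mass vectors for which $f\ge(1-1/n)f_-$ include a copy of the simplex scaled by $1/n$. Its volume is $n^{-(t-1)}/(t-1)!$, and the Dirichlet density is at least $\Gamma(t/2)\pi^{-t/2}$. So, given $T$, this event has probability at least $n^{-Ct}$. On it,
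$$\prod_{i=1}^nf(y_i)\ge\Big(1-\frac1n\Big)^{2n}n^{-2|S|}\,U_S(G)\prod_{i\notin S}f^*(y_i).$$
The first factor is at least $1/16$. Integrate over $G\in\mathcal G$ and use (11). ∎

### A.3. Decay of the prior

Large trees that are close to $f_0$ cannot be removed by a test. We bound their prior mass instead, as in Ghosal et al. (2008).

**Lemma 11** *For $n\ge n_0(d)$, $t\ge4$ and every $G$,*
$$\Pi_*\big(t\text{ leaves},\ \rho(f,f_0)\le r_t\mid G\big)\le n^{-t/4}.$$

**Proof** Given a tree with leaves $A_j$, the vector $(\sqrt{P_f(A_j)})_j$ is uniform on the positive orthant of the unit sphere in $\mathbb R^t$. Its Euclidean distance to $(\sqrt{P_0(A_j)})_j$ is at most $\rho(f,f_0)$. A spherical cap of chord radius $r$ has normalized area at most $r^{t-1}$.

The probability is therefore at most
$$\frac{2^tr_t^{t-1}}{t!}\le(2e)^t\Big(\frac{C_0\log n}n\Big)^{(t-1)/2}.$$
Since $(t-1)/2\ge3t/8$, this is at most $n^{-t/4}$ for large $n$. ∎

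### A.4. Completion of the proof

Since $\rho^2\le2$, we may assume $B\log n\le cn$ for a small constant $c$. In particular, $n$ is large and $K\le n$. Choose $f^*\in\Theta_K$ with $b:=\rho^2(f_0,f^*)\le B/n$.

*Condition (6).* Let $D=\{f_0>4f^*\}$. On $D$ we have $f_0\le4(\sqrt{f_0}-\sqrt{f^*})^2$, so $P_0(D)\le4b$. Off $D$ we have $(f_0-f^*)^2/f^*\le9(\sqrt{f_0}-\sqrt{f^*})^2$, with $0/0=0$. Hence
$$\int_{D^c}\frac{f_0^2}{f^*}\le9b+1-2P_0(D)+P_{f^*}(D)\le1+9b.\tag{12}$$

Let $S_0$ index the observations that lie in $D$ or outside the cores of the leaves of $f^*$. Each observation does so with probability at most $4b+8d/n$. Thus $\mathbb E\,2^{|S_0|}\le e^{4B+8d}$. With probability at least $1-e^{-B}$, the set $S$ of Lemma 10 then has size at most $s:=C_1B\le n/2$.

Let $\mathcal S$ consist of all sets of size at most $s$, so that $|\mathcal S|\le n^{2s}$. By (12), Markov's inequality and a union bound, with probability at least $1-e^{-B}$,
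$$\prod_{i\notin S}\Big(\frac{f_0}{f^*}1_{D^c}\Big)(Y_i)\le e^{10B}n^{2s}\qquad\text{for all }S\in\mathcal S.$$
Together with Lemma 10, this gives (6) with $\lambda=n^{-C_2B}$ and $\delta=2e^{-B}$.

*Conditions (4) and (5).* Put $t_0=\lceil4(2s+C_2B+B)\rceil$. Let $\mathcal A$ be the event that $\rho(f,f_0)>r_{t_0}$ or that the tree has more than $t_0$ leaves. Let $\Phi_S$ be the supremum over $t\ge t_0$ of the tests of Lemma 7, applied to $Y_{S^c}$. Then (4) holds with $\alpha=2n^{-t_0}$.

On $\mathcal A$, either $\mathbb E_f(1-\Phi_S)\le n^{-t_0}$, or the tree has $t>t_0$ leaves and $\rho(f,f_0)\le r_t$. By Lemma 11, for every $G$,
$$\int_{\mathcal A}\mathbb E_f(1-\Phi_S)\,d\Pi_*(f\mid G)\le n^{-t_0}+\sum_{t>t_0}n^{-t/4}\le2n^{-t_0/4}.$$
Since $\prod_{i\in S}f(y_i)\le U_S(G)$, averaging over $G$ gives (5) with $\beta=2n^{-t_0/4}$.

Proposition 6 now yields
$$\mathbb E_{f_0}\Pi_*(\mathcal A\mid Y)\le2e^{-B}+4n^{-B}\le6e^{-x}.$$
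This proves (3) and the statement on the number of leaves. Integrating (3) over $x$ gives (2). ∎

**Remark (unbounded support).** On $\mathbb R^d$, first draw an integer $J\ge1$ with probability $2^{-J}$, and then apply $\Pi_*$ on $[-J,J]^d$. Let $\Theta_K$ consist of the $K$-leaf tree densities on arbitrary boxes, extended by zero. Theorem 1 continues to hold.

To see this, include $J$ in $G$, and set $U_S(G)=0$ if a training point lies outside the cube. A cube that contains the training points of Lemma 10 contains the whole sample, so the proof of that lemma applies to each such cube. Lemmas 7 and 11 are unchanged.

## Appendix B. Approximation results

### B.1. Weak-$\ell_p$ balls

The following lemma is in the spirit of the decomposition into rings of Cohen et al. (1999).

**Lemma 12** *For any $k\ge1$ cells of one Haar system, of arbitrary levels, there is a tree with free cuts and at most $1+2k(2d+1)$ leaves in which each of these cells is a union of leaves.*

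**Proof** Pass from one level to the next by halving one coordinate at a time, in a fixed order. All cells then become nodes of a single binary tree of boxes. Mark the $k$ cells, their least common ancestors and the root. At most $2k$ nodes are marked.

Start at the root. If a marked box has marked descendants, halve it. Each half contains at most one maximal marked box, because least common ancestors are marked. Cut that box out with at most $2d$ cuts, and continue inside it. Each marked node accounts for at most $2d+1$ cuts. ∎

**Proof of the upper bound in Theorem 2** In region $r$, keep the $k_r=\lceil(nL_r^2)^{p_r/2}\rceil$ largest terms in the expansion of $\sqrt{f_0}$. Let $g$ be the sum of the retained terms over all regions. By (1),
$$\|\sqrt{f_0}-g\|_2^2\le\sum_r\frac{L_r^2k_r^{1-2/p_r}}{2/p_r-1}\le\frac Cn\sum_rk_r.$$
Each basis function is a combination of at most $2^d$ indicators of cells. Applying Lemma 12 in each region, $g$ is constant on the leaves of a tree of size $K\le C\sum_rk_r$.

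The density $g^2/\|g\|_2^2$ shows that $\rho(f_0,\Theta_K)\le2\|\sqrt{f_0}-g\|_2$. This inequality is trivial if $g=0$. Now apply (2). ∎

### B.2. Besov balls

**Proof of the upper bound in Theorem 3** It suffices to embed the Besov ball in a weak-$\ell_{p_*}$ ball. The coefficient of the constant function is at most one. If $\gamma=0$, the other coefficients have $\ell_{\max(p,q)}$ norm at most $L$, which gives the embedding.

Suppose $\gamma>0$, so that $1/p_*=\gamma+1/p$. For $p<\infty$, the number of Haar coefficients exceeding $u$ in modulus is at most
$$\sum_j\min\big\{2^dN_j,\ (L/u)^pN_j^{-\gamma p}\big\}\le C(L/u)^{p_*}.$$
The last step splits the sum at $N_j=(L/u)^{p_*}$ into two geometric series. For $p=\infty$, the levels beyond this point contribute nothing. In both cases (1) holds with exponent $p_*$. ∎

## Appendix C. Lower bounds

For $k\ge1$, choose a level-$k$ cell $D_k$ that lies in the level-$(k-1)$ cell at the origin but is not itself at the origin. These cells are disjoint.

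For a cell $A$, write $\chi_A=|A|^{-1/2}1_A$. If $A$ has level $k$, the nonzero Haar coefficients of $\chi_A$ belong to its proper ancestors. Those at level $j$ have modulus at most $2^{-(k-j)/2}$.

### C.1. Minimax lower bounds in Theorems 2 and 3

Take disjoint cells $A_1,\dots,A_N$, with $N\le n$, and a Haar function $\xi_k$ on each. Let $a=c/\sqrt n$ with $c\le1/4$. For $\omega\in\{-1,1\}^N$, put
$$g_\omega=a_0+a\sum_{k=1}^N(\chi_{A_k}+\omega_k\xi_k).$$
The second term is nonnegative and has squared norm $2Na^2<1$. Its mean does not depend on $\omega$. So a single $a_0>0$ makes every $f_\omega=g_\omega^2$ a density.

The quantity $\rho^2(f_\omega,f_{\omega'})$ is $4a^2$ times the Hamming distance between $\omega$ and $\omega'$. For neighbouring $\omega$ and $\omega'$, the laws of the sample are within total variation distance $2c\le1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has worst-case expected Hamming loss at least $N/4$. The minimax squared Hellinger risk over this family is consequently at least
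$$Na^2/4=c^2N/(4n).\tag{13}$$

We use two choices of cells.

*One level.* For $0<\tau<2$, take all cells of the largest level $j$ with $N_j\le n^{\tau/2}$. Then (13) is of order $n^{-(1-\tau/2)}$. The function $\sum_k\chi_{A_k}$ is constant, so $g_\omega$ has exactly $N_j$ nonzero Haar coefficients, each of modulus $a$.

With $\tau=p$ and $c\le2^{-1/p}$, the family lies in $\mathcal W_p^{\boldsymbol\sigma}(1)$. This proves the lower bound in Theorem 2.

With $\tau=2d/(2\bar\sigma+d)$, the Besov norm is $aN_j^{1/\tau}\le c$, which is at most $L$ for small $c$. This settles the case $\gamma>0$, and also the case $\gamma=0$ with $q\le p$.

*One cell per level.* Take $A_k=D_k$. At each level $j\le N$, the function $g_\omega$ has at most $2^d$ nonzero coefficients, each of modulus at most $3a$. There are none at higher levels.

If $\gamma=0$, the Besov norm is at most $Ca(N+1)^{1/q}$. For small $c$ we may therefore take $N=\lfloor n^{\min(q,2)/2}\rfloor$. If $\gamma<0$, the norm is at most $Ca$ for every $N$, and we take $N=n$. The remaining cases of Theorem 3 follow from (13). ∎

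### C.2. Proof of Theorem 4

Fix $n$. We first show that the expectation of $P_f(D_j)$ tends to zero as $j\to\infty$. This holds under $\Pi_n$, and under both posteriors uniformly in the sample.

For $\Pi_n$, it follows from dominated convergence. For $\pi_{\rm Dir}$ truncated at size $\bar t$, every density in the support is bounded by $2^{\bar t}$.

For $\pi_{\rm OPT}$, the tree is almost surely finite even without truncation. Condition on the tree and on the sample. The splitting fractions are then independent beta variables with means in $[1-\theta,\theta]$, where $\theta=(n+\alpha_0)/(n+2\alpha_0)<1$.

Generate a point from the conditional mean density by descending the tree and then sampling uniformly in the leaf. This reveals the binary digits of its coordinates one at a time. Each digit takes a prescribed value with conditional probability at most $\theta$. Membership in $D_j$ prescribes at least $j$ digits, so the expected mass of $D_j$ is at most $\theta^j$.

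Now choose increasing $n_k$ with $\epsilon_{n_k}<2^{-k/2}/2$. By Markov's inequality, we can choose increasing $j_k$ so that, at $n=n_k$, the event $P_f(D_{j_k})\ge2^{-k}/4$ has mass at most $e^{-n}$ under all three measures. Put
$$f_0=\sum_{k\ge1}2^{-k}\chi_{D_{j_k}}^2.$$
Since $\rho(f,f_0)\ge2^{-k/2}-\sqrt{P_f(D_{j_k})}$, the ball of radius $\epsilon_{n_k}$ is contained in that event. This proves parts 1 and 2.

For each $p>0$, the coefficients of $\chi_A$ are bounded in $\ell_p$ uniformly in $A$. Hence those of $\sqrt{f_0}=\sum_k2^{-k/2}\chi_{D_{j_k}}$ lie in $\ell_p$. Keeping the first $k$ terms and using Lemma 12 gives $\rho^2(f_0,\Theta_{Ck})\le4\cdot2^{-k}$. Taking $k=\lceil\log_2n\rceil$ in (2) gives the bound for $\Pi_*$. ∎

### C.3. Proof of Theorem 5

For a node $A$, let $f_A$ spread mass $1/4$ uniformly on its first half and mass $3/4$ uniformly on its second half. Then $f_A\in\Theta_{2d+2}$.

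Call a fraction *balanced* if it lies in $[1/8,7/8]$. Choose an integer $w$ with $2^w\ge3n$, and $\eta>0$ with $4\eta\,2^w(3/2)^n\le1/5$. Call a node $A$ *leaky* if $\Lambda_A([1/8,7/8])\ge\eta$.

*Case 1: every node has a leaky descendant.* For any $k$, we can choose $A$ with at least $k$ leaky proper ancestors. Take $f_0=f_A$.

If the recursion stops above $A$, then $P_f(A)\le1/2$. Given that it reaches $A$, the fractions passed towards $A$ are independent a posteriori, and the law of each is its prior law reweighted by its $n$-th power. At a leaky node, the fraction is balanced with posterior probability at least $\eta8^{-n}$.

The conditional mean of $P_f(A)$ is thus at most $(1-\eta8^{-n-1})^k$, which is below $1/2$ for large $k$. Since $\rho^2(f,f_A)\ge1-P_f(A)$, the risk is at least $1/2$.

*Case 2: some subtree has no leaky node.* Let $\bar s$ be the supremum of the stopping probabilities in that subtree. Choose a node $A$ in it with $s_A\ge\bar s/2$, and take $f_0=f_A$. Divide the outcomes into three events:

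- $E_1$: the recursion stops at or above $A$, or $\omega_A$ is not balanced;
- $E_2$: $E_1$ fails, and there is a stop within the first $w$ generations below $A$;
- $E_3$: neither $E_1$ nor $E_2$ occurs.

On $E_1$, the share of $P_f(A)$ in the first half of $A$ is either $1/2$ or unbalanced. The Hellinger affinity with $f_A$ is then at most $\sqrt{1/32}+\sqrt{21/32}$, so $\rho^2(f,f_A)\ge1/40$.

On $E_3$, consider the descendants $D$ of $A$ in generation $w$ that contain no observation. Their total $P_0$-mass is at least $1-\frac32n2^{-w}\ge1/2$. Given $E_3$ and the sample, each $\omega_D$ keeps its prior law, so it is unbalanced with probability at least $1-\eta$. When it is unbalanced,
$$\int_D(\sqrt f-\sqrt{f_0})^2\ge P_0(D)\Big(\frac12-\sqrt{\omega_D(1-\omega_D)}\Big)\ge\frac{P_0(D)}6.$$
The first inequality compares the masses of the two halves of $D$ and minimizes over $P_f(D)$. The conditional expected loss on $E_3$ is therefore at least $(1-\eta)/12\ge1/40$.

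It remains to bound the posterior probability of $E_2$. It is zero if $\bar s=0$ or if $A$ cannot be reached. Otherwise, condition on reaching $A$. The mass $P_f(A)$ is then independent of the normalized density on $A$, and it cancels from the posterior odds.

Stopping at $A$ contributes $s_A|A|^{-n}$ to the marginal likelihood on $A$. The event $E_2$ has conditional prior probability at most $\eta2^{w+1}\bar s$. Since $f_A\le\frac32|A|^{-1}$, Fubini's theorem gives
$$\mathbb E_{f_A}\Pi(E_2\mid Y)\le\Big(\frac32\Big)^n\frac{\eta2^{w+1}\bar s}{s_A}\le\frac15.$$
Hence $\mathcal R_n(\Pi,f_A)\ge\frac45\cdot\frac1{40}=\frac1{50}$. ∎
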